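# The Number and the Shape of Solutions in H² Optimal Model Order Reduction

Claude

*Autonomous unpublished manuscript*

*The worst-case number of locally optimal reduced models of at most half the plant order is determined up to a constant in the exponent, and sets of globally optimal models are shown to be universal.*

**Key Words**—Existential theory of the reals; H² optimal model order reduction; homotopy; local minima; optimal projection equations; Schubert calculus.

**Abstract**—Consider the H² optimal reduction of a stable plant with $n$ states, $m$ inputs and $l$ outputs to order $r\le n/2$, and let $p=\min(n,m,l)$. This paper proves that the logarithm of the largest possible number of nondegenerate local minimizers is, up to absolute constant factors, $r\log(n/r)+r^2\log(1+p/r)$. In particular a multivariable plant can have $2^{\Theta(n^2)}$ of them, and that many can even be global minimizers. When the numbers of states, inputs and outputs are unrestricted, every nonempty real projective algebraic set is homeomorphic to the set of globally optimal reduced models of some plant. In the same setting, deciding whether a given error can be met is complete for the existential theory of the reals. The common source of these results is a family of plants whose optimal models are exactly the solutions of prescribed incidence problems for linear subspaces.

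## 1. INTRODUCTION

The H² optimal model reduction problem is nonconvex, and its first order conditions, the optimal projection equations (Hyland and Bernstein, 1985), can have many solutions. Homotopy methods solve these equations well in practice (Žigić *et al.*, 1993). Their convergence was studied by Wang, Bernstein and Watson (Wang *et al.*), who showed that the zero sets of the real homotopies can be unbounded. They recovered a guarantee by passing to complex projective space, where a suitable start system reaches every isolated solution. The value of that guarantee depends on two questions. How many solutions must be found? Are the optimal models isolated at all?

The available answers mostly concern scalar plants. Optimal models exist ((Baratchart, 1986), (Spanos *et al.*, 1990)). Hyland and Bernstein (1985) related multiple extrema to the choice of $r$ out of $n$ eigenprojections, which suggests a count like $\binom nr$. A scalar plant with simple poles has finitely many critical points (Hanzon *et al.*, 2012), and at most $2^n-1$ when $r=n-1$ (Hanzon *et al.*, 2007). Recently Lagauw *et al.* (2026) proved that a generic scalar plant has exactly

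$$\sum_{j=0}^r\binom{n-r-1+j}{j}2^j\le 3^n$$

complex critical points, and Plestenjak and Vermeersch (2026) computed such points by homotopy. For the related $H^\infty$ problem, NP-hardness has been reported in the scalar case (arXiv:2612.46146). The author knows of no earlier multivariable example in which the number of local minimizers grows faster than exponentially in $n$.

This paper answers both questions for multivariable plants. Put

$$p=\min(n,m,l),\qquad \Phi=r\log\frac nr+r^2\log\Big(1+\frac pr\Big). \tag{1.1}$$

For $1\le r\le n/2$, the largest number of nondegenerate local minimizers lies between $e^{c\Phi}$ and $e^{16\Phi}$, where $c>0$ is an absolute constant (Theorem 5.4). The lower bound counts real, stable, minimal models, and it holds on an open set of plants. For $r=\lfloor n/2\rfloor$ the number is $2^{\Theta(np)}$. There are also plants with $2^{\Omega(n^2)}$ nondegenerate *global* minimizers (Theorem 5.1).

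With the dimensions unrestricted, the set of global minimizers can have the topology of any nonempty real projective algebraic set (Theorem 6.2). The exact decision problem is then as hard as solving arbitrary real polynomial equations (Theorem 6.3).

Several ingredients are known. The elimination of the reduced output matrix in favor of an all-pass factor is standard (Fulcheri and Olivi, 1998). The reality of Schubert problems is due to Vakil (2006). Universality theorems go back to Mnëv (1988), and Lemma 6.1 adapts an idea of Reineke (2013). The main new step is an exact embedding of subspace incidence problems into H² model reduction that carries transversality to nondegeneracy.

Section 2 states the problem, and Section 3 collects facts about polynomial systems and Schubert problems. Section 4 constructs the embedding. Section 5 proves the bounds on the number of solutions, Section 6 treats universality and complexity, and Section 7 gives conclusions.

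## 2. H² OPTIMAL MODEL ORDER REDUCTION

A *plant* is an asymptotically stable, controllable and observable system

$$\dot x=Ax+Bu,\qquad y=Cx,$$

with $A\in\mathbf R^{n\times n}$, $B\in\mathbf R^{n\times m}$, $C\in\mathbf R^{l\times n}$ and transfer function $G$. A *model* of order $r$ is a real triple $(A_r,B_r,C_r)$ with $A_r\in\mathbf R^{r\times r}$ asymptotically stable. Its transfer function is denoted by $G_r$. For a positive definite noise intensity $V$ and weight $R$, the cost is

$$J=\int_0^\infty\big\|R^{1/2}\big(Ce^{At}B-C_re^{A_rt}B_r\big)V^{1/2}\big\|^2\,dt. \tag{2.1}$$

Norms of matrices and operators are Frobenius (Hilbert–Schmidt) norms. Both weights can be absorbed into the input and output matrices. We take $V=I$, and also $R=I$ unless $R$ is specified.

Minimal models modulo similarity form an analytic manifold $\mathcal S_r$ of dimension $r(m+l)$. Controllable stable pairs $(A_r,B_r)$ modulo similarity form an analytic manifold $\mathcal P_r$ of dimension $rm$. Minimizers and stationary points are always counted in $\mathcal S_r$, so different ones have different transfer functions. A stationary point is *nondegenerate* if the Hessian of $J$ on $\mathcal S_r$ is nonsingular there. Every stationary point yields a solution of the optimal projection equations, from which it can be recovered (Hyland and Bernstein, 1985).

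Define maps into $L^2([0,\infty);\mathbf R^m)$ by

$$\Psi x=B^Te^{A^Tt}x,\qquad \Psi_rx=B_r^Te^{A_r^Tt}x .$$

Their ranges $\mathcal K_0$ and $\mathcal K$ are invariant under differentiation. Let $\Pi_0$ and $\Pi$ be the orthogonal projections onto these ranges, and write $\Pi^\perp=I-\Pi$. The controllability Gramians are $Q=\Psi^*\Psi$ and $Q_r=\Psi_r^*\Psi_r$. For fixed $(A_r,B_r)$, the best $C_r$ projects each row of the impulse response onto $\mathcal K$, and the resulting cost is

$$\bar J=\operatorname{tr}\big[C^TRC\,\Psi^*\Pi^\perp\Psi\big]. \tag{2.2}$$

For a controllable pair the best choice is unique, namely $\bar C_r=C\Psi^*\Psi_rQ_r^{-1}$.

Three elementary lemmas are needed later.

**Lemma 2.1.** A point of $\mathcal S_r$ is stationary if and only if $C_r=\bar C_r$ and $(A_r,B_r)$ is a critical point of $\bar J$ on $\mathcal P_r$. The Hessian of $J$ is then nonsingular, or positive definite, exactly when that of $\bar J$ is.

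*Proof.* Use coordinates on $\mathcal P_r$ together with $D=C_r-\bar C_r$. In these coordinates $J=\bar J+\operatorname{tr}[RDQ_rD^T]$. Q. E. D.

**Lemma 2.2.** The map $G_r\mapsto(G_r(1),\dots,G_r(2r))$ is an immersion of $\mathcal S_r$.

*Proof.* A first order variation of $G_r$ is strictly proper with denominator $\det(sI-A_r)^2$. If it vanishes at $2r$ points, it is zero. A variation of a minimal triple that leaves the transfer function unchanged to first order is an infinitesimal similarity. Q. E. D.

**Lemma 2.3.** The map $G_r\mapsto(G_r\ \ 0)$ is a bijection from the stationary points for $G$ to those for $(G\ \ 0)$. In both directions it preserves nondegeneracy and strict local minimality. The same holds for zero rows.

*Proof.* Partition the reduced input matrix as $(B_r\ \ B')$. The cost for $(G\ \ 0)$ is the cost for $G$ plus $\operatorname{tr}[B'^TP_rB']$, where the observability Gramian $P_r$ is positive definite. Stationarity forces $B'=0$, and the assertions follow. For rows, transpose. Q. E. D.

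## 3. POLYNOMIAL SYSTEMS AND SCHUBERT PROBLEMS

**Theorem 3.1** (Multihomogeneous Bézout theorem) (Morgan and Sommese, 1987). Divide the unknowns of a square polynomial system into groups of sizes $u_1,\dots,u_h$. Suppose equation $i$ has degree at most $d_{ij}$ in group $j$. Then the number of isolated complex solutions is at most the coefficient of $\prod_jx_j^{u_j}$ in $\prod_i\sum_jd_{ij}x_j$.

Let $\mathrm{Gr}(z,m)$ be the Grassmannian of $z$-dimensional subspaces of $m$-space. A complete flag $F_\bullet$ and a partition $\lambda$ contained in the $z\times(m-z)$ rectangle define the Schubert variety

$$\{Z:\ \dim(Z\cap F_{m-z+i-\lambda_i})\ge i,\quad i=1,\dots,z\},$$

which has codimension $|\lambda|$. Suppose partitions $\lambda^1,\dots,\lambda^q$ have total size $z(m-z)$. For general flags, the corresponding varieties meet transversally at points of their open cells (Kleiman, 1974). The number of these points is the multiplicity of $\det^{m-z}$ in $U_{\lambda^1}\otimes\dots\otimes U_{\lambda^q}$, where $U_\lambda$ is the irreducible representation of $GL_z$ with highest weight $\lambda$ (Fulton, 1997).

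**Theorem 3.2** (Vakil, 2006). For any such partitions there are real flags for which the intersection is transversal and all of its points are real.

This property is open in the real flags, so the flags may also be taken general.

**Definition 3.3.** A subspace $Z\subset\mathbf R^m$ is *rigid* for subspaces $L_1,\dots,L_q$ if zero is the only linear map $\delta:Z\to\mathbf R^m/Z$ satisfying

$$\delta(Z\cap L_j)\subset(L_j+Z)/Z,\qquad j=1,\dots,q. \tag{3.1}$$

The $j$th condition describes the tangent space at $Z$ to the manifold $\{Z':\dim(Z'\cap L_j)=\dim(Z\cap L_j)\}$. A transversal isolated intersection point of these manifolds is therefore rigid.

**Lemma 3.4.** Let $k,a\ge1$ and $m=2k+3a$. There are six subspaces $L_j\subset\mathbf R^m$ of dimension $k+2a$ for which at least

$$\Big(\frac{1+a/k}{9}\Big)^{k^2} \tag{3.2}$$

subspaces $Z$ of dimension $2k$ are rigid and satisfy $\dim(Z\cap L_j)=k$ for all $j$.

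*Proof.* Apply Theorem 3.2 in $\mathrm{Gr}(2k,m)$ to six copies of the partition $\lambda$ having $k$ parts equal to $a$. Their total size is $6ka=2k(m-2k)$. The Schubert condition is $\dim(Z\cap F_{k+2a})\ge k$, with equality on the open cell. Let $L_j$ be this member of the $j$th flag. It remains to estimate the number of intersection points.

Write $U_\lambda^{\otimes3}=\bigoplus_\mu c_\mu U_\mu$, where $\mu_1\le3a$. Since $U_\lambda^*\otimes\det^a\cong U_\lambda$, the multiplicity of $\det^{3a}$ in $U_\lambda^{\otimes6}$ is

$$\sum_\mu c_\mu^2\ \ge\ \sum_\mu c_\mu\ \ge\ \frac{(\dim U_\lambda)^3}{\max_\mu\dim U_\mu}. \tag{3.3}$$

Weyl's dimension formula is

$$\dim U_\mu=\prod_{1\le i<j\le2k}\Big(1+\frac{\mu_i-\mu_j}{j-i}\Big).$$

For $\lambda$, the nontrivial factors are the $k^2$ factors with $i\le k<j$, and the mean of $j-i$ over them is $k$. Convexity of $x\mapsto\log(1+a/x)$ gives $\dim U_\lambda\ge(1+a/k)^{k^2}$.

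For $\mu$, fix $h=j-i$. Each gap $\mu_t-\mu_{t+1}$ occurs at most $h$ times in $\sum_i(\mu_i-\mu_{i+h})$, so $\sum_i(\mu_i-\mu_{i+h})/h\le3a$. There are $2k-1$ values of $h$ and $k(2k-1)$ factors in all. The inequality of arithmetic and geometric means gives

$$\dim U_\mu\le(1+3a/k)^{k(2k-1)}\le\big(3(1+a/k)\big)^{2k^2}.$$

Substitution in (3.3) yields (3.2). Q. E. D.

## 4. PLANTS WITH PRESCRIBED OPTIMAL MODELS

### 4.1. A weight that makes the cost a sum of squares

Let $f\in\mathcal K_0$, or let $f=e^{-\sigma t}v$ with $\sigma>0$, and put $e=\Pi^\perp f$. The derivative of $\Pi f$ lies in $\mathcal K$ and is thus orthogonal to $e$. Hence

$$\|e(0)\|^2=-2\langle e,e'\rangle=-2\langle\Pi^\perp f,\Pi^\perp f'\rangle. \tag{4.1}$$

Define $S\in\mathbf R^{m\times n}$ by $Sx=(\Pi^\perp\Psi x)(0)$.

**Lemma 4.1.** Let $C=I_n$, let $F$ be any matrix with $n$ rows, and choose $\nu>0$ so that

$$R=\nu Q^{-1}-A^TFF^T-FF^TA \tag{4.2}$$

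is positive definite. Then for every stable pair $(A_r,B_r)$,

$$\bar J=\nu(n-\dim\mathcal K)+\nu\|\Pi_0^\perp\Pi\|^2+\|SF\|^2. \tag{4.3}$$

*Proof.* Let $E=\Psi^*\Pi^\perp\Psi$. Since $(\Psi x)'=\Psi A^Tx$, identity (4.1) says that $S^TS=-(AE+EA^T)$. By (2.2),

$$\bar J=\operatorname{tr}[RE]=\nu\operatorname{tr}[Q^{-1}E]+\|SF\|^2 .$$

Since $\Pi_0=\Psi Q^{-1}\Psi^*$,

$$\operatorname{tr}[Q^{-1}E]=n-\operatorname{tr}[\Pi_0\Pi]=n-\dim\mathcal K+\|\Pi_0^\perp\Pi\|^2 .$$

Q. E. D.

For a controllable pair define

$$\Theta(s)=I-B_r^TQ_r^{-1}(sI-A_r)^{-1}B_r .$$

The Lyapunov equation for $Q_r$ gives the all-pass identities

$$\Theta(-s)^T\Theta(s)=I,\qquad\Theta(\infty)=I. \tag{4.4}$$

From $\Pi=\Psi_rQ_r^{-1}\Psi_r^*$ one obtains, for $\sigma>0$,

$$\Theta(\sigma)v=\big(\Pi^\perp e^{-\sigma t}v\big)(0). \tag{4.5}$$

Then (4.1) gives $\|\Theta(\sigma)v\|^2=2\sigma\|\Pi^\perp e^{-\sigma t}v\|^2$, so that

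$$\Theta(\sigma)v=0\iff e^{-\sigma t}v\in\mathcal K. \tag{4.6}$$

### 4.2. The plant associated with a family of subspaces

Let $L_1,\dots,L_q$ be subspaces of $\mathbf R^m$, and let $d>q$. For $j\le q$, let the columns of $B_j$ be a basis of $L_j$. For $q<j\le q+d$, put $L_j=\mathbf R^m$ and $B_j=I_m$. Define

$$A=-\operatorname{diag}\big(jI_{\dim L_j}\big)_{j=1}^{q+d},\qquad B=(B_1\ \cdots\ B_{q+d})^T,\qquad C=I_n, \tag{4.7}$$

where $n=dm+\sum_{j\le q}\dim L_j$. This system is stable and minimal. It has $\mathcal K_0=\bigoplus_je^{-jt}L_j$, and by (4.5) the $j$th block of $S$ is $\Theta(j)B_j$. Choose $F$, with blocks $0$ and $\pm I_m$, so that

$$SF=\big(\Theta(q+2)-\Theta(q+1)\quad\cdots\quad\Theta(q+d)-\Theta(q+1)\big). \tag{4.8}$$

The eigenvalues of $FF^T$ are at most $d$, and $Q^{-1}\succeq I/\operatorname{tr}Q$. Thus (4.2) is positive definite for

$$\nu=1+2d(q+d)\operatorname{tr}Q. \tag{4.9}$$

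The blocks of $Q$ are $B_i^TB_j/(i+j)$, so all the data are rational when the $B_j$ are.

The second term of (4.3) vanishes exactly when $\mathcal K\subset\mathcal K_0$. Differentiation is diagonalizable on $\mathcal K_0$ and leaves $\mathcal K$ invariant, so this means

$$\mathcal K=\bigoplus_{j=1}^{q+d}e^{-jt}Z_j,\qquad Z_j\subset L_j. \tag{4.10}$$

If $W_j$ is a basis matrix of $Z_j$, the space (4.10) is realized by

$$A_r=-\operatorname{diag}(jI_{\dim Z_j}),\qquad B_r=(W_1\ \cdots\ W_{q+d})^T. \tag{4.11}$$

The last term of (4.3) ties the subspaces $Z_j$ together.

**Lemma 4.2.** Let $\mathcal K$ have the form (4.10). Then $SF=0$ if and only if there is a subspace $Z$ with $Z_j=Z$ for $j>q$ and $Z_j\subset Z$ for $j\le q$. In that case $\Theta(j)$ is the orthogonal projection onto $Z^\perp$ for $q<j\le q+d$.

*Proof.* Suppose $Z$ exists, and let $q<j\le q+d$. The function $e^{-jt}v$ lies in $\mathcal K$ if $v\in Z$, and is orthogonal to $\mathcal K$ if $v\in Z^\perp$. By (4.5), $\Theta(j)$ is the projection onto $Z^\perp$, and so $SF=0$.

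Conversely, suppose that $\Theta(q+1)=\dots=\Theta(q+d)=X$. Put

$$\phi(s)=\prod_{j=q+1}^{q+d}\frac{s-j}{s+j},\qquad \Delta(s)=\frac{\Theta(s)-X}{\phi(s)} .$$

By (4.11), the poles of $\Theta$ are simple and lie among $-1,\dots,-(q+d)$. Hence $\Delta$ is proper, and its only possible poles are simple ones at $-1,\dots,-q$. Since $\phi(-s)\phi(s)=1$, identity (4.4) becomes

$$I=X^TX+\phi(s)X^T\Delta(s)+\phi(-s)\Delta(-s)^TX+\Delta(-s)^T\Delta(s). \tag{4.12}$$

At $s=-j$ with $q<j\le q+d$, the function $\phi(s)$ has a pole, and every term other than $\phi(s)X^T\Delta(s)$ is finite. Therefore $X^T\Delta(-j)=0$. The matrix polynomial $X^T\Delta(s)\prod_{i\le q}(s+i)$ has degree at most $q$ and vanishes at $d>q$ points, so it is zero.

It follows that $X^T\Theta(s)$ is constant. Evaluation at infinity gives

$$X^T\Theta(s)=X^T. \tag{4.13}$$

By (4.6), $\ker\Theta(j)=Z_j$. Thus $Z_j=\ker X=:Z$ for all $j>q$, and (4.13) gives $Z_j\subset\ker X^T$ for every $j$. In particular $Z\subset\ker X^T$. These two spaces have the same dimension, so they are equal. Q. E. D.

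### 4.3. The optimal models and their nondegeneracy

Let $\mathcal C_r$ be the set of *configurations* $(Z;Z_1,\dots,Z_q)$ of subspaces of $\mathbf R^m$ such that

$$Z_j\subset Z\cap L_j\quad(j\le q),\qquad d\dim Z+\sum_{j\le q}\dim Z_j=r. \tag{4.14}$$

It is a compact subset of a finite union of products of Grassmannians.

**Theorem 4.3.** Consider the plant (4.7) with the weight given by (4.2), (4.8) and (4.9), and let $1\le r<n$.

(1) Every model of order $r$ has $J\ge\nu(n-r)$. The models attaining equality are minimal, and they form a subset of $\mathcal S_r$ homeomorphic to $\mathcal C_r$.

(2) Suppose a configuration in $\mathcal C_r$ has $Z_j=Z\cap L_j$ for all $j$, with $Z$ rigid. Then the corresponding global minimizer is nondegenerate.

*Proof.* (1) We have $J\ge\bar J$ and $\dim\mathcal K\le r$, so (4.3) gives the inequality. Equality holds exactly when $\dim\mathcal K=r$, $\mathcal K\subset\mathcal K_0$, $SF=0$ and $C_r=\bar C_r$. By Lemma 4.2, these spaces $\mathcal K$ correspond bijectively to the points of $\mathcal C_r$.

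Since $\Psi^*$ is injective on $\mathcal K_0$, the matrix $\bar C_r=\Psi^*\Psi_rQ_r^{-1}$ has full column rank. The model is therefore minimal, and the rows of its impulse response span $\mathcal K$. The map $\mathcal C_r\to\mathcal S_r$ is thus injective, and it is continuous by (4.11). By compactness it is a homeomorphism onto its image.

(2) By Lemma 2.1 it suffices to treat $\bar J$. Take a tangent vector to $\mathcal P_r$ on which the Hessian form vanishes. Both squared terms in (4.3) are zero at the minimizer, so the derivatives of $\Pi_0^\perp\Pi$ and $SF$ along this vector are zero. We show that the vector is zero.

Represent it by a variation $(\delta A_r,\delta B_r)$ of (4.11). Commutators with $A_r$ produce arbitrary off-diagonal blocks. After subtracting an infinitesimal similarity we may therefore assume that $\delta A_r=\operatorname{diag}(\delta A_j)$. The $j$th block of the variation of $\Psi_r$ is then

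$$e^{-jt}\big(\delta W_j+t\,W_j\,\delta A_j^T\big).$$

The operator $\Pi_0^\perp\Psi_r=(\Pi_0^\perp\Pi)\Psi_r$ has zero derivative, so the columns of this block lie in $\mathcal K_0$. Hence $\delta A_j=0$, and the columns of $\delta W_j$ lie in $L_j$. The tangent vector is thus the velocity of the curve (4.11) with $A_r$ fixed and $W_j(\epsilon)=W_j+\epsilon\,\delta W_j$.

Let $\equiv$ denote equality modulo $\epsilon^2$. Along this curve write

$$\Theta_\epsilon\equiv\Theta^{(0)}+\epsilon\Theta^{(1)},\qquad X_\epsilon:=\Theta_\epsilon(q+1)\equiv X^{(0)}+\epsilon X^{(1)}.$$

Since $A_r$ is fixed, both $\Theta^{(i)}$ are proper with at most simple poles at $-1,\dots,-(q+d)$. Since $SF\equiv0$, both functions $\Theta^{(i)}-X^{(i)}$ vanish at $q+1,\dots,q+d$. Consequently $\Delta^{(i)}=(\Theta^{(i)}-X^{(i)})/\phi$ is proper with at most simple poles at $-1,\dots,-q$.

Identity (4.12) holds modulo $\epsilon^2$ for $X_\epsilon$ and $\Delta_\epsilon=\Delta^{(0)}+\epsilon\Delta^{(1)}$. Applying the argument following (4.12) to the coefficients of $1$ and $\epsilon$ gives $X_\epsilon^T\Delta_\epsilon\equiv0$. Hence $X_\epsilon^T\Theta_\epsilon(s)\equiv X_\epsilon^T$. Since $\Theta_\epsilon(j)W_j(\epsilon)=0$ by (4.6),

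$$X_\epsilon^TW_j(\epsilon)\equiv0,\qquad j=1,\dots,q+d. \tag{4.15}$$

Let $U$ be a basis matrix of $Z^\perp$. By Lemma 4.2, $U^TX_0^T=U^T$, which has full row rank. Thus $\ker(U^TX_\epsilon^T)$ is a smooth curve of subspaces through $Z$. Let $\delta:Z\to\mathbf R^m/Z$ be its velocity. Equation (4.15) says that

$$\delta(W_jx)=(\delta W_j)x\pmod Z\qquad\text{for all }j\text{ and }x.$$

For $j\le q$, the columns of $W_j$ span $Z\cap L_j$ and those of $\delta W_j$ lie in $L_j$. So $\delta$ satisfies (3.1), and rigidity gives $\delta=0$.

For every $j\le q+d$, the columns of $\delta W_j$ now lie in $Z\cap L_j=Z_j$. The variation only changes the bases of the $Z_j$, and is an infinitesimal similarity. Q. E. D.

## 5. THE NUMBER OF SOLUTIONS

Let $N^-(n,r,m,l)$ be the supremum, over plants of the given dimensions, of the number of nondegenerate local minimizers of order $r$. Let $N^+(n,r,m,l)$ be the supremum of the number of points that are either nondegenerate stationary points or strict local minimizers. Clearly $N^-\le N^+$.

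### 5.1. Plants with many global minimizers

**Theorem 5.1.** For all integers $k,a\ge1$ there is a plant with $n=20k+33a$ states, $2k+3a$ inputs and $n$ outputs that has at least $((1+a/k)/9)^{k^2}$ nondegenerate global minimizers of order $20k$. In particular, some plant of order $581k$ has at least $2^{k^2}$ of them.

*Proof.* Apply Theorem 4.3 to the subspaces of Lemma 3.4, with $q=6$ and $d=7$. Then

$$n=7(2k+3a)+6(k+2a)=20k+33a,\qquad r=7\cdot2k+6k=20k.$$

For the last assertion take $a=17k$. Q. E. D.

*Remark 5.1.1.* Any one of these models can be made the only global minimizer. Let $\mathcal K_*\subset\mathcal K_0$ be its space, with projection $\Pi_*$, and choose $M$ so that the columns of $\Psi M$ are an orthonormal basis of $\mathcal K_*$. Adding $\epsilon MM^T$ to $R$ adds $\epsilon\|\Pi^\perp\Pi_*\|^2$ to $\bar J$, and this term vanishes only at $\mathcal K=\mathcal K_*$. For small $\epsilon>0$ the other models counted above persist as nondegenerate local minimizers that are not global.

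### 5.2. Separation of time scales

The next lemma lets several plants share the same inputs and outputs. The zero function is regarded as a nondegenerate minimizer of order zero. A plant is a nondegenerate minimizer of its own order, by Lemma 2.2.

**Lemma 5.2.** Let $G^1,\dots,G^h$ be $l\times m$ plants. For each $i$, let $\mathcal M_i$ be a finite set of nondegenerate local minimizers for $G^i$, of any orders. For all large $\tau$, the order of the plant

$$G(s)=\sum_{i=1}^h\tau^{-i/2}G^i(s/\tau^i)$$

is the sum of the orders of the $G^i$. Each element of $\mathcal M_1\times\dots\times\mathcal M_h$ yields a nondegenerate local minimizer for $G$, whose order is the sum of the orders of its components. These minimizers are distinct.

*Proof.* Choose small disjoint closed coordinate neighborhoods of the members of each $\mathcal M_i$. The poles of all models in these neighborhoods, and those of the $G^i$, lie in one annulus $\alpha\le|s|\le\beta$ with $\alpha>0$. For large $\tau$ its dilations by the factors $\tau^i$ are disjoint, so orders add.

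By uniqueness of partial fractions, the map

$$(H^1,\dots,H^h)\mapsto\sum_i\tau^{-i/2}H^i(s/\tau^i)$$

is injective on the union of the products of these neighborhoods, and has injective differential. The dimensions agree, so each product is a coordinate chart. In that chart $J$ equals $\sum_i\|G^i-H^i\|_{H^2}^2$ plus cross terms.

The impulse responses of $G^i-H^i$, and their first two derivatives with respect to the coordinates, are bounded by $Ke^{-\eta t}$ for fixed $K,\eta>0$. The $C^2$ norm of the cross term for $i\ne j$ is therefore

$$O\Big(\frac{\tau^{(i+j)/2}}{\tau^i+\tau^j}\Big)=O(\tau^{-1/2}).$$

A nondegenerate minimum persists under a sufficiently small $C^2$ perturbation. Q. E. D.

### 5.3. Upper bound

**Theorem 5.3.** For $1\le r\le n/2$,

$$N^+(n,r,m,l)\le\Big(\frac{14n}{r}\Big)^r\Big(1+\frac pr\Big)^{16r^2}. \tag{5.1}$$

*Proof.* By transposition assume that $m\le l$. If $m>n$, an orthogonal change of inputs makes $m-n$ columns of $G$ zero, and Lemma 2.3 removes them. So assume $m=p$. Fix any $K$ points of the kind counted by $N^+$. We bound $K$.

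*Step 1: perturbation.* Add $\sum_{i=1}^{2r}E_i/(s+i)$ to $G$, with $E_i\in\mathbf R^{l\times m}$. Up to a constant, this adds $-2\sum_i\operatorname{tr}[E_i^TG_r(i)]$ to $J$. By Lemma 2.2, the gradient of $J$ at any point is a surjective affine function of $E=(E_i)$.

The stationary pairs $(E,G_r)$ therefore form an affine bundle over $\mathcal S_r$, of the same dimension as the space of $E$. By Sard's theorem, applied as in (Chow *et al.*, 1978), all stationary points are nondegenerate for almost every $E$. The models for which $A_r$ has a repeated eigenvalue form a null set in $\mathcal S_r$. The part of the bundle above them is null, and so is its projection to the space of $E$.

For small $E$, each of the $K$ points has a stationary point nearby. For nondegenerate points this follows from the implicit function theorem. For strict local minimizers it follows by minimizing over a small closed ball. We may thus assume that the $K$ points are nondegenerate and have distinct eigenvalues, and that

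$$G(s)=\Gamma(s)/\chi(s),\qquad \deg\Gamma<\deg\chi=n+2r\le2n,$$

where $\Gamma$ is a matrix polynomial and $\chi$ is a stable scalar polynomial.

*Step 2: coordinates.* By Lemma 2.1 we have $K$ nondegenerate critical points of $\bar J$. This function is rational in $(A_r,B_r)$ and invariant under similarity. Extend it to complex pairs, using transposes without conjugation.

Each of the $K$ pairs is similar over $\mathbf C$ to one with $A_r=-\operatorname{diag}(\sigma_j)$, where $\operatorname{Re}\sigma_j>0$ and the rows of $B_r$ are nonzero. After a real orthogonal change of inputs, all these rows have nonzero first entry. Scale the $j$th row to $\chi(\sigma_j)b_j^T$, where $b_j$ has first entry $1$.

The $\sigma_j$ and the $u=(m-1)r$ free entries of the $b_j$ are local holomorphic coordinates modulo similarity. In them $\bar J=\text{const}-\operatorname{tr}[Q_r^{-1}H]$, where

$$(Q_r)_{jk}=\frac{\chi(\sigma_j)\chi(\sigma_k)\,b_j^Tb_k}{\sigma_j+\sigma_k},\qquad H_{jk}=b_j^T\Gamma(\sigma_j)^T\Gamma(\sigma_k)b_k .$$

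Counting all orderings of the poles, $\operatorname{tr}[Q_r^{-1}H]$ has at least $r!\,K$ nondegenerate critical points.

*Step 3: the case $m\ge r$.* Introduce $r\times r$ matrices $T$ and $\Xi$, with $v=2r^2$ entries in all, and the Lagrangian

$$\Lambda=\operatorname{tr}[TH]+\operatorname{tr}[\Xi(Q_rT-I)] .$$

The constraint $Q_rT=I$ has an invertible Jacobian matrix with respect to $T$. Each critical point from Step 2 therefore lifts to a nonsingular solution of $\nabla\Lambda=0$.

In any one equation of this system, the denominators are among the $\sigma_j+\sigma_k$ and their squares, for a single fixed $j$. Multiply that equation by $\prod_k(\sigma_j+\sigma_k)^2$, which is nonzero at our points. The result is a polynomial of total degree at most $4n+2r\le5n$ in $\sigma$.

Every equation has degree at most $2$ in $(T,\Xi)$. The $u$ equations $\partial\Lambda/\partial b=0$ have degree at most $1$ in $b$, and the others have degree at most $2$ in $b$. By Theorem 3.1, $r!\,K$ is at most the coefficient of $x^uy^vz^r$ in

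$$(x+2y+5nz)^u(2x+2y+5nz)^{v+r}.$$

Bounding the second linear form coefficientwise by twice the first gives

$$r!\,K\le2^{2v+r}(5n)^r\binom{v+r}{r}\binom{u+v+r}{v+r}\le(5n)^r\,2^{8r^2}\binom{mr+3r^2}{3r^2}.$$

The last binomial coefficient is at most $(e(1+m/r))^{3r^2}$. Since $r!\ge(r/e)^r$, $5e<14$, $e^3<2^5$ and $1+m/r\ge2$, this proves (5.1).

*Step 4: the case $m<r$.* Let $y_j^T$ be the rows of $Q_r^{-1}B_r$. Multiplying the Lyapunov equation for $Q_r$ on both sides by $Q_r^{-1}$ gives

$$(Q_r^{-1})_{jk}=\frac{y_j^Ty_k}{\sigma_j+\sigma_k}.$$

With multipliers $\xi_j\in\mathbf C^m$, use instead

$$\Lambda=\sum_{j,k}\frac{H_{jk}\,y_j^Ty_k}{\sigma_j+\sigma_k}+\sum_j\xi_j^T\Big(\sum_k(Q_r)_{jk}y_k-\chi(\sigma_j)b_j\Big).$$

The constraints have an invertible Jacobian matrix with respect to $y$, so the critical points again lift to nonsingular solutions. Clear denominators as before. Each equation has degree at most $5n$ in $\sigma$, and degree at most $4$ in the $(3m-1)r$ unknowns $(b,y,\xi)$. Theorem 3.1 gives

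$$r!\,K\le\binom{3mr}{r}4^{3mr}(5n)^r\le2^{9mr}(5n)^r .$$

Since $2^x\le1+x$ on $[0,1]$, we have $2^{9mr}\le(1+m/r)^{9r^2}$, and (5.1) follows. Q. E. D.

### 5.4. The growth rate

**Theorem 5.4.** There is an absolute constant $c>0$ such that, for all $m,l\ge1$ and $1\le r\le n/2$,

$$e^{c\Phi}\le N^-(n,r,m,l)\le N^+(n,r,m,l)\le e^{16\Phi},$$

where $\Phi$ is given by (1.1). The plants with at least $e^{c\Phi}$ nondegenerate local minimizers form a nonempty open set.

*Proof.* The upper bound follows from (5.1), since $14\le(n/r)^4$.

For the lower bound, first apply Lemma 5.2 to $n$ first order plants, each approximated either by itself or by zero. This gives

$$\log N^-\ge\log\binom nr\ge r\log\frac nr. \tag{5.2}$$

It remains to bound $\log N^-$ below by a constant multiple of $r^2\log(1+p/r)$. Put $\mu=\min(r,p)$.

We always have $r^2\log(1+p/r)\le2\mu\,r\log(n/r)$. If $\mu=p$, this follows from $\log(1+x)\le x$ and $n/r\ge2$. If $\mu=r$, it follows from $1+n/r\le(n/r)^2$. Hence (5.2) suffices when $\mu<3600$.

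Let $\mu\ge3600$, and set

$$k=\lfloor\mu/3600\rfloor,\qquad a=\lfloor p/100\rfloor,\qquad h=\lfloor r/\mu\rfloor .$$

The plant of Theorem 5.1 has order $n_0=20k+33a\le p/2$, and at most $n_0$ inputs and outputs. Absorb its weight into $C$, and pad it to size $l\times m$ by Lemma 2.3. Since $a\ge p/200$, we have $a/(9k)\ge2p/\mu$. The plant thus has at least $(2p/\mu)^{k^2}$ nondegenerate local minimizers of order $20k$.

Now $hn_0\le\max(r,p)/2\le n/2$ and $20kh\le r$. Apply Lemma 5.2 to $h$ copies of this plant and to $n-hn_0\ge r$ first order plants, of which $r-20kh$ are retained. Then

$$\log N^-\ge hk^2\log\frac{2p}{\mu}\ge\frac{r\mu}{2\cdot7200^2}\log\frac{2p}{\mu}.$$

If $p\ge r$, then $r\mu\log(2p/\mu)\ge r^2\log(1+p/r)$. If $p<r$, the same quantity equals $rp\log2\ge(\log2)\,r^2\log(1+p/r)$. Averaging with (5.2) proves the lower bound.

Openness follows from the implicit function theorem, because $J$ depends smoothly on $(A,B,C)$. Q. E. D.

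*Remark 5.4.1.* A homotopy that delivers every nondegenerate local minimizer as the endpoint of a zero curve needs at least $e^{c\Phi}$ curves on an open set of plants. This holds for any formulation, in real or complex arithmetic. The generic start system (5.17) of (Wang *et al.*) ignores the structure of the problem and has $4^{2nr+r^2}$ solutions. For $m=l=n$ and $r=\lfloor n/2\rfloor$, no start system with this completeness property can improve the worst-case exponent by more than a constant factor.

## 6. UNIVERSALITY AND COMPLEXITY

Let $k\ge2$, let $M_1,\dots,M_h$ be real symmetric $k\times k$ matrices, and put

$$\mathcal X=\{[x]\in\mathbf{RP}^{k-1}:\ x^TM_ix=0\text{ for all }i\}. \tag{6.1}$$

Identify $\mathbf R^m$, $m=k^2$, with the space of $k\times k$ matrices. Let $y_1,\dots,y_k$ be the standard basis of $\mathbf R^k$ and let $y_{k+1}$ be their sum. Define

$$Y_0=\{Y=Y^T:\ \operatorname{tr}[M_iY]=0\text{ for all }i\},$$

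$$Y_j=\{xy_j^T:\ x\in\mathbf R^k\},\qquad 1\le j\le k+1.$$

Let the list $L_1,\dots,L_q$ contain $Y_0$ once and each other $Y_j$ exactly $k$ times. Set

$$q=k(k+1)+1,\qquad d=qk+1,\qquad r=dk+q. \tag{6.2}$$

The plant (4.7) then has order $n=O(k^5)$, and $n\ge dk^2>r$.

**Lemma 6.1.** For these data, $\mathcal C_r$ is homeomorphic to $\mathcal X$.

*Proof.* Take a configuration in $\mathcal C_r$. If $\dim Z>k$, then $d\dim Z>r$. If $\dim Z<k$, the weighted sum in (4.14) is at most $(d+q)(k-1)<dk$. Hence $\dim Z=k$ and $\sum_{j\le q}\dim Z_j=q$.

Put $t_j=\dim(Z\cap Y_j)$. Then

$$t_0+k\sum_{j=1}^{k+1}t_j\ge k(k+1)+1. \tag{6.3}$$

Since $t_0\le k$, it follows that $\sum_{j\ge1}t_j\ge k+1$. Any $k$ of the spaces $Y_1,\dots,Y_{k+1}$ are independent, so any $k$ of the numbers $t_1,\dots,t_{k+1}$ have sum at most $k$. Each of these numbers is therefore at least $1$, and hence equal to $1$.

Choose nonzero matrices $x_jy_j^T\in Z$ for $1\le j\le k+1$. The first $k$ form a basis of $Z$. Expanding the last one in this basis and comparing columns shows that all $x_j$ are multiples of one vector $x$. Thus

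$$Z=\{xy^T:\ y\in\mathbf R^k\}. \tag{6.4}$$

The symmetric matrices in $Z$ are the multiples of $xx^T$. So $t_0\le1$, with equality exactly when $[x]\in\mathcal X$. Now (6.3) forces $[x]\in\mathcal X$ and holds with equality. Consequently $Z_j=Z\cap L_j$ for all $j$.

Conversely, each $[x]\in\mathcal X$ defines a configuration by (6.4) and $Z_j=Z\cap L_j$. This gives a continuous bijection between compact Hausdorff spaces. Q. E. D.

**Theorem 6.2.** Every nonempty real projective algebraic set is homeomorphic to the set of all globally optimal models of some order $r$ for some plant. The plant can be chosen with $C=I$ and with $A$ diagonal and integer. If the set is defined by rational equations, then $B$ and $R$ can be chosen rational.

*Proof.* Write the set as the common zeros of forms of one degree, and apply the Veronese embedding of that degree. The Veronese variety is cut out by quadrics. The given forms become linear, and can be replaced by their squares. So the set is homeomorphic to one of the form (6.1).

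By Lemma 6.1, $\mathcal C_r$ is nonempty. By Theorem 4.3, the minimum of $J$ is $\nu(n-r)$ and the set of minimizers is homeomorphic to $\mathcal C_r$. Q. E. D.

*Remark 6.2.1.* Every compact real algebraic set, and every closed smooth manifold, is homeomorphic to a real projective algebraic set (Akbulut and King, 1992). All of these therefore occur. The nonisolated solutions of the optimal projection equations found in Section 5.1 of (Wang *et al.*) have zero transfer function. Those above are minimal and globally optimal.

The class $\exists\mathbf R$ consists of the decision problems reducible in polynomial time to the solvability over $\mathbf R$ of finite systems of integer polynomial equations and inequalities. It contains NP. Deciding whether finitely many integer polynomials of degree at most two have a common zero in the closed unit ball is $\exists\mathbf R$-complete (Schaefer, 2013).

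**Theorem 6.3.** The following problem is $\exists\mathbf R$-complete. Given a rational plant of arbitrary dimensions, rational positive definite weights, an integer $r<n$ and a rational number $\gamma$, decide whether some model of order $r$ has $J\le\gamma$.

*Proof.* The matrix $A_r$ is asymptotically stable exactly when $A_rTT^T+TT^TA_r^T=-I$ for some real square matrix $T$. The Gramian of the error system is then the unique solution of a Lyapunov equation. The cost $J$ is a polynomial in that Gramian and $C_r$. So the problem belongs to $\exists\mathbf R$.

For hardness, take polynomials of degree at most two in variables $x$. Homogenize them to degree two with a variable $x_0$, and add the equation $\|x\|^2+w^2=x_0^2$ with a new variable $w$. A nonzero real solution has $x_0\ne0$. The resulting set (6.1) is therefore nonempty exactly when the polynomials have a common zero in the unit ball.

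The associated plant, $R$, $\nu$ and $r$ are computed by rational linear algebra in polynomial time. By Theorem 4.3 and Lemma 6.1, a model with $J\le\nu(n-r)$ exists exactly when $\mathcal X\ne\emptyset$. Q. E. D.

*Remark 6.3.1.* Consider the control problem $\dot x=Ax+Bw$ with measurement $y=w$ and performance output $Cx-u$, weighted by $R$. Its stabilizing strictly proper compensators of order $r$ are the models of order $r$, and its H² cost is $J$. The lower bounds of Section 5, Theorem 6.2 and the hardness in Theorem 6.3 thus also hold for fixed-order H² controller synthesis.

## 7. CONCLUSIONS

For $r\le n/2$, the logarithm of the worst-case number of nondegenerate local minimizers was shown to be of order $r\log(n/r)+r^2\log(1+p/r)$. The first term reflects the choice of which modes to retain. The second reflects the interaction of input and output directions, and it makes the count superexponential in $n$ when $p$ grows and $r$ is proportional to $n$. The same construction shows that sets of optimal models are topologically universal, and that the exact decision problem is not in NP unless NP $=\exists\mathbf R$.

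The constants in the exponent are far apart, and neither an exact count nor the range $r>n/2$ is settled here. The results of Section 6 use nongeneric plants with growing numbers of inputs and outputs, and concern exact rather than approximate optimality. Whether they persist for a fixed number of channels is left open.

## REFERENCES

Akbulut, S. and H. King (1992). *Topology of Real Algebraic Sets.* Springer, New York.

arXiv:2612.46146 (2027). Scalar $H_\infty$ rational approximation is NP-hard. Preprint.

Baratchart, L. (1986). Existence and generic properties of $L^2$ approximants for linear systems. *IMA J. Math. Control Inform.*, **3**, 89–101.

Chow, S. N., J. Mallet-Paret and J. A. Yorke (1978). Finding zeros of maps: homotopy methods that are constructive with probability one. *Math. Comp.*, **32**, 887–899.

Fulcheri, P. and M. Olivi (1998). Matrix rational $H^2$ approximation: a gradient algorithm based on Schur analysis. *SIAM J. Control Optim.*, **36**, 2103–2127.

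Fulton, W. (1997). *Young Tableaux.* Cambridge University Press, Cambridge.

Hanzon, B., J. M. Maciejowski and C. T. Chou (2007). Optimal $H_2$ order-one reduction by solving eigenproblems for polynomial equations. arXiv:0706.1862.

Hanzon, B., R. Peeters and I. Bleylevens (2012). In *Proc. 16th IFAC Symposium on System Identification*, Theorem 3.2, as quoted in (Lagauw *et al.*, 2026).

Hyland, D. C. and D. S. Bernstein (1985). The optimal projection equations for model reduction and the relationships among the methods of Wilson, Skelton, and Moore. *IEEE Trans. Autom. Contr.*, **AC-30**, 1201–1211.

Kleiman, S. L. (1974). The transversality of a general translate. *Compositio Math.*, **28**, 287–297.

Lagauw, S., L. Kayser and B. De Moor (2026). Porteous meets Walsh: counting critical points for $\mathcal H_2$-norm model order reduction using algebraic geometry behind multiparameter eigenvalue problems. arXiv:2611.00258.

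Mnëv, N. E. (1988). The universality theorems on the classification problem of configuration varieties and convex polytopes varieties. In *Topology and Geometry—Rohlin Seminar*, Lecture Notes in Math. 1346, Springer, pp. 527–543.

Morgan, A. P. and A. J. Sommese (1987). A homotopy for solving general polynomial systems that respects m-homogeneous structures. *Appl. Math. Comput.*, **24**, 101–113.

Plestenjak, B. and C. Vermeersch (2026). Homotopy for rectangular multiparameter eigenvalue problems. arXiv:2610.15040.

Reineke, M. (2013). Every projective variety is a quiver Grassmannian. *Algebr. Represent. Theory*, **16**, 1313–1314.

Schaefer, M. (2013). Realizability of graphs and linkages. In *Thirty Essays on Geometric Graph Theory*, Springer, New York, pp. 461–482.

Spanos, J. T., M. H. Milman and D. L. Mingori (1990). Optimal model reduction and frequency-weighted extension. *AIAA paper 90-3345-CP*, 271–284.

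Vakil, R. (2006). Schubert induction. *Ann. of Math.*, **164**, 489–512.

Wang, Y., D. S. Bernstein and L. T. Watson. Convergence theory of probability-one homotopies for model order reduction. Manuscript.

Žigić, D., L. T. Watson, E. G. Collins, Jr. and D. S. Bernstein (1993). Homotopy approaches to the $H^2$ reduced order model problem. *J. Math. Systems, Estimation, Control*, **3**, 173–205.
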